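# NEARLY OPTIMAL REUSE OF PRICES IN SHORTEST PATH PROBLEMS WITH REAL ARC LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest path problems on $N$ nodes arrive one at a time, each with its own real arc lengths, origin, and destination. Each has a reachable destination and no negative cycle, and an optimal price vector must be chosen before the next problem is seen. We prove that there is a deterministic rule whose total price change, in the $\ell_1$ norm, is $O(\log^{12}N)$ times the least possible with knowledge of the future. The ratio depends neither on the size of the data nor on the number of problems. It holds for all feasible systems of difference constraints, and hence for assignment and minimum cost flow prices. When all cycles have positive length, forward and reverse auction iterations with capped price changes can follow the rule. In contrast, a deterministic method that keeps integer prices has ratio $\Omega(N)$. The proof establishes the existence of the rule and gives no bound on the time needed to evaluate it.

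**Key words.** shortest path, auction, reoptimization, difference constraints, competitive analysis

**AMS subject classifications.** 90C35, 68W27

## 1. Introduction.

The auction algorithm of Bertsekas [Ber91] finds a shortest path by adjusting node prices, and its running time is estimated through the total amount by which they change. The prices left by one problem can start the next, even if the origin, the destination, and the lengths are different [Ber91, §4.2]. A problem usually has many optimal price vectors, however, and the one chosen today determines how much must change tomorrow. We show that the choice can be made almost as well as if all later problems were known.

The two-sided algorithm illustrates the difficulty. It can close a duality gap by raising prices near the origin or by lowering them near the destination. Either action may undo work that will soon be needed again. Already on a cycle with unit lengths, every deterministic schedule of the two sides can be made to waste a factor $\Omega(N)$ (§6).

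Choosing a point in each of a sequence of convex sets, with little total movement, is the convex body chasing problem [FrL93]. It has ratio $O(N)$ in dimension $N$ [AGT21], [Sel20], which is the best earlier bound we know for optimal prices. For general convex sets a linear ratio is unavoidable in every norm [Chr26]. Logarithmic ratios are known for packing and covering constraints, provided they may be violated by a constant factor [BBL23]. Here the constraints have mixed signs and are met exactly. Work on learned prices [DIL21], [SaO22] bounds the effort for one problem by the distance from the starting prices to optimal ones. We bound the sum of such distances over an arbitrary sequence.

We first treat prices equal to zero or one. Writing prices in unary then gives a ratio that grows with their range, and says nothing for real data. The main step is to remove this dependence. We solve a local problem at every scale and combine the solutions so that an off-line price change is charged, on average, at only $O(\log N)$ scales.

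Several devices are borrowed. The use of matrix entropy to control all matchings at once comes from [KeW04], [ArK16]. We also use matrix scaling [Sin64], Lipschitz extension [McS34], binary indexed sums [Fen94], level-dependent slack [IKR81], exponential weights on centers [MPX13], and random leaders [FRT04]. The rounding in §3 was suggested by the removal of small probabilities in [CoM24].

Section 2 states the result and its auction implementation. Section 3 treats the zero-one case, §4 treats one scale, and §5 combines the scales. Section 6 gives lower bounds.

## 2. The main result and a guided auction algorithm.

A *difference set* is a nonempty set
$$K=\{p\in\mathbb R^N \mid p_u-p_v\le c(u,v)\ \ \forall u,v\},\qquad c(u,v)\in\mathbb R\cup\{\infty\}.$$
We always take $c(u,v)=\sup_{p\in K}(p_u-p_v)$. Such a set is convex, and is closed under componentwise maximum and minimum and under adding a constant to all prices. The optimal prices for a shortest path from $s$ to $s'$ form the difference set
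$$p_i\le a_{ij}+p_j\quad\text{for all arcs }(i,j),\qquad p_s-p_{s'}\ge \operatorname{dist}(s,s'). \tag{1}$$
By complementary slackness, the optimal prices of a solvable assignment or minimum cost flow problem also form one.

Starting from $p_0$, an *on-line rule* receives difference sets $K_1,K_2,\dots$, called *requests*, and chooses $p_t\in K_t$ as a function of $K_1,\dots,K_t$. For any sequence of vectors write $\Delta p_t=p_t-p_{t-1}$ and $V(p)=\sum_t\|\Delta p_t\|_1$. Let OPT be the least $V(q)$ with $q_0=p_0$ and $q_t\in K_t$.

**PROPOSITION 1.** *For every $N\ge2$ and $p_0$, there is a deterministic on-line rule such that, on every finite sequence of difference sets,*
$$V(p)\le O(\log^{12}N)\cdot \mathrm{OPT}.$$
*If $p_0$ and all finite bounds are integer, a randomized rule with integer prices satisfies the same inequality in expectation, for every sequence fixed in advance.*

The second assertion follows from the first. Draw one uniform $\xi\in[0,1)$ and replace each price $p_u$ by $\lfloor p_u+\xi\rfloor$. This preserves integer difference constraints and expected movement. The first assertion is proved in §§3–5.

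### 2.1. Implementation by auction iterations.

Assume that all cycles have positive length. Call an arc *tight* if $p_i=a_{ij}+p_j$. A forward iteration of [Ber91] extends a path starting at $s$ along a tight arc. If there is none, it raises the price of the last node $i$ to $\min_j\{a_{ij}+p_j\}$ and removes $i$ unless $i=s$. A reverse iteration acts symmetrically on a path ending at $s'$ and lowers prices.

Let $\bar p$ be the vector that Proposition 1 chooses for the current problem, and let $p$ be the prices left by the preceding run.

GUIDED ALGORITHM

**Step 1: (Lower prices).** While some arc has $p_i>a_{ij}+p_j$ and $p_i>\bar p_i$, set $p_i:=\max\{\bar p_i,a_{ij}+p_j\}$.

**Step 2: (Raise prices).** While some arc has $p_i>a_{ij}+p_j$, set $p_j:=p_i-a_{ij}$.

**Step 3: (Forward side).** While $p_s<\bar p_s$, perform forward iterations, capping each increase of $p_i$ at $\bar p_i$. Stop if the path reaches $s'$.

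**Step 4: (Reverse side).** While $p_{s'}>\bar p_{s'}$, perform reverse iterations, capping each decrease of $p_j$ at $\bar p_j$. Stop if the path reaches $s$.

**PROPOSITION 2.** *If all cycles have positive length, each run terminates with prices satisfying (1). The sum of the sizes of all price changes in all runs is at most $V(\bar p)$.*

*Proof.* Every change moves a price toward its target without passing it. This is clear in Step 1. Throughout Step 2, each violated arc has $p_i\le\bar p_i$, so the new $p_j$ is at most $\bar p_j$. In Step 3 the path is tight, so its last node satisfies $\bar p_i-p_i\ge\bar p_s-p_s>0$. Step 4 is symmetric. Each change therefore reduces $\|p-\bar p\|_1$ by its own size, which proves the bound.

Every assigned value is a starting or target price, plus or minus the length of a walk. Since cycles are positive, a bounded interval contains finitely many such values. Tight arcs form no cycle, so fewer than $N$ extensions occur in succession. Thus the run terminates. At the end the arc inequalities hold, and either a tight path joins $s$ to $s'$, or $p_s-p_{s'}\ge\bar p_s-\bar p_{s'}$. □

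A shortest path can then be found among the tight arcs without changing any price.

For example, take a fixed connected undirected graph with integer lengths in $[1,C]$, and $p_0=0$. A change of one price that preserves the arc inequalities has size at most $2C$. With integer targets, the expected *number* of price changes of the guided algorithm is therefore within $O(C\log^{12}N)$ of that of any method making such changes, even one that knows all future origins and destinations.

## 3. The zero-one case.

The following operator is used here and in §5. For $g>0$ and $w\in\mathbb R^n$, let $\Gamma_g(w)$ be the vector $z$ minimizing $\frac12\|z-w\|_2^2+g\sum_{u<v}|z_u-z_v|$.

**PROPOSITION 3.** *Let $z=\Gamma_g(w)$ and $z'=\Gamma_g(w')$.*

(a) $|z_u-w_u|\le gn$ *for all $u$.*

(b) *If $z_u>z_v$, then $(w_u-z_u)-(w_v-z_v)\ge2g$.*

(c) $\|z-z'\|_1\le\|w-w'\|_1$.

*Proof.* Optimality gives $w_u-z_u=g\sum_{v\ne u}s_{uv}$, where $s_{uv}=-s_{vu}$ is a subgradient of the absolute value at $z_u-z_v$. This proves (a). If $z_u>z_v$, then $s_{uv}=1$ and $s_{uk}\ge s_{vk}$ for all other $k$, proving (b). Let $A=\{u\mid z_u>z'_u\}$. We have $s_{uv}\ge s'_{uv}$ for $u\in A$, $v\notin A$, so summing over $A$ gives $\sum(z_u-z'_u)^+\le\sum(w_u-w'_u)^+$. Exchanging $w$ and $w'$ proves (c). □

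**PROPOSITION 4.** *Let $n\ge2$ and $b_0\in\{0,1\}^n$. Suppose that nonempty sets $L_t\subseteq\{0,1\}^n$, closed under maximum and minimum, arrive on-line. A deterministic algorithm produces $z_t\in[0,1]^n$, with $z_0=b_0$, such that the indicator of $\{u\mid z_t(u)>\lambda\}$ lies in $L_t$ for all $\lambda\in(0,1)$, and*
$$V(z)\le O(\log^5n)\,V(b)\quad\text{for every sequence } b_t\in L_t.$$

The proof occupies this section, and its notation is local to it.

The *relations* of $L$ are those statements $b_u=0$, $b_u=1$, $b_u\le b_v$ that hold throughout $L$. A zero-one vector $b$ satisfying them belongs to $L$. Indeed, it is the maximum of the least member of $L$ and, for each $u$ with $b_u=1$, the least member having a one at $u$.

Say that $y\in\mathbb R^n$ *fits* $L$ if, for the three types of relation respectively,
$$y_u\le 3/8,\qquad y_u\ge5/8,\qquad y_u\le y_v+1/(8n).$$
We maintain a vector $y$ that fits the current set, and output $8\Gamma_{1/(16n)}(y)-7/2$ clipped to $[0,1]$. By Proposition 3 the output satisfies the relations exactly, so its level sets lie in $L$. It equals $y$ if $y$ is a zero-one vector, and it moves at most eight times as far as $y$. A set that the current $y$ does not fit is called a *stage*. We move only at stages, and now let $t$ count stages.

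### 3.1. A convex program.

Let $J=\lceil C_0\log n\rceil$ for a large constant $C_0$, and put
$$\epsilon=\frac1{8(J+1)},\qquad H=2(J+1),\qquad \nu=\frac1{16n^2(H+1)}.$$
For $t\le2^J$, consider positive semidefinite matrices $Y$ indexed by the pairs $(u,k)$, $0\le k\le t$. Put $x(\alpha)=Y_{\alpha\alpha}$ and $d(\alpha,\alpha')=Y_{\alpha\alpha}+Y_{\alpha'\alpha'}-2Y_{\alpha\alpha'}$, and let $x_k,d_k$ be their restrictions to layer $k$. Let $\mathcal Y_t$ be the compact convex set defined by the following conditions.

- We have $x\le1$, $d\le1$, and $|x(\alpha)-x(\alpha')|\le d(\alpha,\alpha')$, and $d$ satisfies the triangle inequality.
- Layer $0$ of $Y$ is $b_0b_0^T$.
- Each relation $b_u=0$ or $b_u=1$ of stage $k$ holds for $x_k$. Each relation $b_u\le b_v$ gives $x_k(v)-x_k(u)=d_k(u,v)$.

Every feasible zero-one sequence $b$ gives a member $bb^T$.

For $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit cleared. Define $(Bb)_0=b_0$ and $(Bb)_k=b_k-b_{k^-}$. Each $b_k$ is a sum of at most $J+1$ layers of $Bb$, and each stage lies in at most $J+1$ intervals $(k^-,k]$. Put $\phi(s)=(s+\nu)\ln(1+s/\nu)$.

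Let $\rho$ range over the powers of two in $[\nu/2,8]$, and put $\bar\rho=6\rho\ln 2n$. Let $h_\rho$ be even, with $h_\rho(0)=0$ and $h_\rho'(s)=\min\{s/(2\bar\rho),1/2\}$ for $s\ge0$. Define
$$f^\rho_{uw}=h_\rho(x_u-x_w)-d(u,w),\qquad G(x,d)=\|x\|_2^2+\sum_\rho\max_\Pi\sum_{u,w}\Pi_{uw}\,(f^\rho_{uw}-\rho\ln\Pi_{uw}),$$
where $\Pi$ is doubly stochastic. Moving one endpoint a distance $\mu$ changes $f^\rho_{uw}$ by at most $3\mu/2$. Hence the values of $G$ on layers $k$ and $k'$ differ by at most $\ell_0\sum_u d((u,k),(u,k'))$, with $\ell_0=O(J)$. Finally, let
$$F_t(Y)=\operatorname{tr}\phi(BYB^T)+G(x_t,d_t)+(\ell_0+1)\sum_{k=1}^t\sum_u d((u,k-1),(u,k)).$$
This function is convex. It is differentiable because each maximizing $\Pi$ is unique. Let $Y^t$ minimize it over $\mathcal Y_t$, with value $\Phi_t$ and last layer $(x^t,d^t)$.

At $Y=bb^T$, the matrix $BYB^T$ has rank at most one and trace at most $\|b_0\|_1+(J+1)V(b)$. Since $\phi'=O(J)$ in this range,
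$$\Phi_t-\Phi_0\le O(J^2)\,V(b). \tag{2}$$

Define
$$Z_t(\sigma)=\{x^t+f \mid\ |f_u|\le\sigma,\ \ |f_u-f_v|\le\sigma d^t(u,v)\ \ \forall u,v\}.$$
Members of $Z_t(1/4)$ satisfy $y_u\le1/4$, $y_u\ge3/4$, and $y_u\le y_v$ for the respective relations of stage $t$. Thus every vector within $\ell_1$ distance $1/(8n)$ of $Z_t(1/4)$ fits that stage.

**PROPOSITION 5.** *There is $\kappa=O(J^2)$ such that, if $r<t$ and $0\le\sigma\le1/4-2\epsilon$, every $y\in Z_r(\sigma)$ is within $\ell_1$ distance $\kappa(\Phi_t-\Phi_r)+1/(16n)$ of $Z_t(\sigma+2\epsilon)$.*

*Proof.* Write $(x,d)=(x^r,d^r)$. Let $Y'\in\mathcal Y_r$ be the restriction of $Y^t$, and let $(x',d')$ be its last layer. Put $\delta=x'-x$, and let $\mu_u$ be the distance in $Y^t$ between $(u,r)$ and $(u,t)$. Put $S=BY^rB^T+\nu I$ and $S'=BY'B^T+\nu I$, and let
$$D=D(S'\|S)=\operatorname{tr}(S'\ln S'-S'\ln S-S'+S)$$
be their relative entropy, which is nonnegative for any two positive definite matrices. Let $\Pi^\rho$ be the maximizers at $(x,d)$. Let $\beta^\rho_{uw}\ge0$ be the excess of $h_\rho(x'_u-x'_w)$ over the tangent at $x_u-x_w$, and put $\beta_u=\sum_{\rho,w}\Pi^\rho_{uw}\beta^\rho_{uw}$.

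Eigenvalue interlacing and the choice of $\ell_0$ give $\Phi_t\ge F_r(Y')+\sum\mu_u$. The derivative of $F_r$ at $Y^r$ toward $Y'$ is nonnegative. Bounding each maximum at $Y'$ from below by its value at $\Pi^\rho$, we obtain
$$\Phi_t-\Phi_r\ge D+\|\delta\|_2^2+\sum_u\beta_u+\sum_u\mu_u. \tag{3}$$

*The distances.* Let $\omega$ be a fractional matching, that is, nonnegative weights on pairs with sum at most one at each $u$. Expressing layer $r$ as a sum of layers of $Bb$ gives $\sum\omega_{uv}d(u,v)=\operatorname{tr}A(S-\nu I)$, and likewise for $d'$ and $S'$. Here $A$ is the Kronecker product of the Laplacian of $\omega$ and an all-ones matrix of order at most $J+1$. Thus $0\preceq A\preceq HI$ and $\operatorname{tr}A\le nH$.

The inequality $D(S'\|\exp(\ln S-\epsilon A/H))\ge0$ and the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}e^Xe^{X'}$ give
$$(1-e^{-\epsilon})\operatorname{tr}AS\le\epsilon\operatorname{tr}AS'+HD.$$
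Since $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$, it follows that $\sum\omega_{uv}(d-(1+\epsilon)d')(u,v)\le2HD/\epsilon+\nu nH$. By linear programming duality, there are $a_u\ge0$ with
$$d(u,v)\le(1+\epsilon)d'(u,v)+a_u+a_v,\qquad \sum_u a_u\le2HD/\epsilon+\nu nH. \tag{4}$$

*The centers.* Fix $u,v$, and take the least $\rho\ge5d(u,v)$, so that $\rho\le10d(u,v)+\nu$. The matrix $\Pi=\Pi^\rho$ is positive and, by uniqueness, symmetric. Its optimality conditions therefore read $\Pi_{uw}=\sqrt{\Pi_{uu}\Pi_{ww}}\exp(f^\rho_{uw}/\rho)$. Since $f^\rho_{uw}\le-d(u,w)/2$ and the rows sum to one,
$$\Pi_{uw}\le e^{-d(u,w)/(2\rho)},\qquad \Pi_{vw}\ge e^{-3d(u,v)/\rho}\,\Pi_{uw}\ge\Pi_{uw}/2.$$
So at least half of row $u$ lies on indices $w$ with $d(u,w)\le2\rho\ln2n$. For these, $|x_u-x_w|$ and $|x_v-x_w|$ are at most $\bar\rho/2$.

Put $\theta=\epsilon/(120\ln2n)$. Since $h_\rho''=1/(2\bar\rho)$ on $(-\bar\rho,\bar\rho)$, convexity gives $\beta^\rho_{uw}\ge\theta|\delta_u-\delta_w|-\theta^2\bar\rho$ for these $w$, and likewise for $v$. Add the two inequalities and average over these $w$ with weights proportional to $\Pi_{uw}$. This gives
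$$|\delta_u-\delta_v|\le\epsilon d(u,v)+\nu+4(\beta_u+\beta_v)/\theta. \tag{5}$$

*The repair.* Put $f=y-x^t$, $\sigma'=\sigma+2\epsilon$, and
$$e_u=a_u+2\mu_u+4\beta_u/\theta+\delta_u^2/\epsilon+\nu.$$
We have $|x'_u-x^t_u|\le\mu_u$ and $d'(u,v)\le d^t(u,v)+\mu_u+\mu_v$. Together with (4) and (5), these give
$$|f_u|\le\sigma'+e_u,\qquad |f_u-f_v|\le\sigma'd^t(u,v)+e_u+e_v.$$
Let $f'_u$ be $\min_v\{f_v+e_v+\sigma'd^t(u,v)\}$ clipped to $[-\sigma',\sigma']$. Then $x^t+f'\in Z_t(\sigma')$ and $|f'_u-f_u|\le e_u$. Summing over $u$ and using (3) and (4) completes the proof. □

### 3.2. The algorithm.

Define the clock $k_t=\lfloor16n\kappa(\Phi_t-\Phi_0)\rfloor$. An *$i$-block* is a maximal set of stages with the same value of $\lfloor k_t/2^i\rfloor$. Start with $y_0=b_0$ and level $i_0=J+1$.

TYPICAL STAGE

**Step 1: (Restart).** If $k_t\ge2^J$, move to any member of the current set and begin a new phase with that member as $b_0$. Otherwise go to Step 2.

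**Step 2: (Repair).** Let the level $i_t$ be the least $i$ for which $t-1$ and $t$ share an $i$-block, and let $r$ be the first stage of that block. Let $y_t$ be a point of $Z_t(2\epsilon(J+1-i_t))$ nearest to $y_r$ in $\ell_1$.

*Proof of Proposition 4.* Since $y_{t-1}$ does not fit stage $t$, Proposition 5 gives $k_t>k_{t-1}$. Thus $t\le2^J$, and $1\le i_t\le J$ in Step 2. Also $i_r>i_t$, so Proposition 5 gives $\|y_t-y_r\|_1\le2^{i_t}/(8n)$.

Following these links backward, every point chosen in an $i$-block is within $2^i/(4n)$ of the first. Hence $\|y_t-y_{t-1}\|_1\le2^{i_t}/(2n)$. Up to clock value $k$, at most $k/2^{i-1}$ stages have level $i$. The movement in a phase is therefore at most $Jk/n$. By (2), this is $O(J^5)$ times the least cost of serving the phase from its starting point.

Let $v$ be the movement of the comparison sequence during the phase. That least cost is at most $v$ in the first phase and $v+n$ in later ones. For a completed phase, (2) shows that it is $\Omega(2^J/(nJ^4))$, which exceeds $2n$ when $C_0$ is large. Thus $v\ge n$ in each completed phase. This pays for the extra terms $n$ and for the restarts, which cost $O(n)$ each. □

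## 4. A single scale.

In this section and the next, the requests are random with a known distribution. We remove this assumption in §5.4. We may assume that $N$ exceeds any fixed constant, by adding unconstrained nodes.

The probability space and the time horizon are finite. We write $E_t$ and $\Pr_t$ for conditioning on the first $t$ requests. A process is *known* if its value at time $t$ is determined by those requests. Other processes may depend on the future. For $R>0$, define
$$V_R(p)=\sum_{t,u}\min\{|\Delta p_t(u)|,R\},\qquad \operatorname{sp}_t(X)=\min_aE_t\min\{|X-a|/R,1\}.$$
The *spread* $\operatorname{sp}_t$ is subadditive.

The next proposition serves each group of nodes whose price differences are nearly known. The prices themselves may be arbitrarily uncertain.

**PROPOSITION 6.** *Let $R=N^{30}\tau>0$. Let $\hat K_t$ be known difference sets, and let $\hat q_t\in\hat K_t$ be any process. Let known partitions of the nodes into clusters be given, with $\operatorname{sp}_t(\hat q_t(u)-\hat q_t(v))\le1/N$ whenever $u,v$ share a cluster at time $t$. Put $W=E\,V_R(\hat q)+NR$. Then there are a known process $\hat y$ and a known set of exceptional times such that:*

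(a) *On each cluster, $\hat y_t$ is within $\tau$, in every coordinate, of a member of $\hat K_t$.*

(b) *The expected number of exceptional times is $O(N^2\log^6N)\,W/R$.*

(c) *The expected movement of $\hat y$, omitting exceptional times and times when the partition changes, is $O(\log^{11}N)\,W$.*

*Proof.* Give each node $n_0=50N^2$ tokens. Let $\Lambda=O(\log^5N)$ be the ratio of Proposition 4 for $n=2Nn_0R/\tau$. Put
$$\epsilon=1/(24\Lambda),\qquad \beta=2(1+\ln(n_0+1))/\epsilon=O(\log^6N).$$

*Landmarks.* A landmark is a random number $\ell=\hat q_r(v)$, named by a node $v$ and a past or present time $r$. Its name is known, although its value need not be. Initially each node creates one. Node $u$ creates another, $\hat q_t(u)$, whenever its latest landmark $\ell$ satisfies
$$E_t\min\{|\hat q_t(u)-\ell|/R,1\}>\epsilon/2.$$
The expected number of these renewals is at most $2W/(\epsilon R)$. If the number of landmarks would exceed $N^2$, we discard them all and make a fresh start with one per node. The expected number of starts is $O(W/(NR))$.

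*Tokens.* A token $\alpha$ of node $u$ is placed on a landmark $\ell$ with a known offset $a_\alpha$. Its error is $X_\alpha=\hat q_t(u)-\ell-a_\alpha$. At each start, the tokens of $u$ go to its own landmark with offset zero. Let $k_{u\ell}$ count the tokens of $u$ on $\ell$, and put
$$\Psi=\sum_{u,\ell}\ln(k_{u\ell}!)+\beta\sum_\alpha\min\{|X_\alpha|/R,1\},$$
so that $0\le\Psi\le2Nn_0\beta$. At time $t$, we repeatedly give a token a new landmark and offset, as long as some such move reduces $E_t\Psi$ by at least one. Movement of $\hat q$ raises $\Psi$ by at most $n_0\beta V_R(\hat q)/R$ in total. Including the starts, the expected number of token moves is therefore
$$O(n_0\beta W/R). \tag{6}$$
Call a time exceptional if a token moves. This proves (b).

Put $c_\alpha=E_t\min\{|X_\alpha|/R,1\}$ and $c_{u\ell}=\operatorname{sp}_t(\hat q_t(u)-\ell)$. When the moves stop, a token $\alpha$ of $u$ on $\ell$ satisfies
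$$\ln k_{u\ell}+\beta c_\alpha<1+\ln(k_{u\ell'}+1)+\beta c_{u\ell'}\quad\text{for every landmark }\ell'. \tag{7}$$
Taking for $\ell'$ the latest landmark of $u$ gives $c_\alpha\le\epsilon$.

Let $\pi_u$ be the distribution on landmarks proportional to $e^{-\beta c_{u\ell}}$. Use $c_\alpha\ge c_{u\ell}$ in (7), solve for $k_{u\ell}$, and sum over $\ell$. This gives $k_{u\ell'}+1\ge n_0\pi_u(\ell')/e$. For $u,v$ in one cluster $C$, we have $|c_{u\ell}-c_{v\ell}|\le1/N\le1/\beta$, so $\pi_u\ge e^{-2}\pi_v$. Hence
$$\sum_\ell k_{C\ell}\ge n_0/e^3-N^2\ge n_0/50,\qquad\text{where }k_{C\ell}=\min_{u\in C}k_{u\ell}. \tag{8}$$

*A zero-one problem.* For $\xi\in[0,1)$, let $\langle s\rangle$ be $\tau\lfloor s/\tau+\xi\rfloor$ clipped to $[-R,R]$. Consider all vectors $(h_\alpha)$ obtained by choosing $p^\ell\in\hat K_t$ for each landmark and setting
$$h_\alpha=\langle p^\ell_u-a_\alpha\rangle\quad\text{for each token $\alpha$ of $u$ on $\ell$}.$$
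Encode $h_\alpha$ by the $2R/\tau$ bits $[h_\alpha\ge i\tau]$, $-R/\tau<i\le R/\tau$. Each bit is a monotone function of one price, so the resulting known set $L_t$ is closed under maximum and minimum.

The choice $p^\ell=\hat q_t-\ell$ gives a comparison sequence $h_\alpha=\langle X_\alpha\rangle$. Averaging over $\xi$ and using (6), we can fix $\xi$ so that this sequence flips $O(n_0\beta W/\tau)$ bits in expectation, from any starting vector.

Present $L_t$ to the algorithm of Proposition 4. If the top bit of some token receives a value above $1/3$, present the set that only requires this bit to be zero, and then present $L_t$ again. Act symmetrically if a bottom bit receives a value below $2/3$. Repeat until neither occurs.

Each such correction costs the algorithm at least $1/3$. It costs the comparison sequence at most two flips, and only if $\langle X_\alpha\rangle=\pm R$. That event has conditional probability at most $2\epsilon$, because $c_\alpha\le\epsilon$. Since $4\epsilon\Lambda=1/6$, taking $E_t$ in Proposition 4 shows that the corrections at time $t$ terminate. Taking full expectations shows that they at most double the bound. Thus the expected movement of the algorithm is $O(\Lambda n_0\beta W/\tau)$.

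For $\lambda\in(1/3,2/3)$, the level set of the output encodes a vector with all $|h_\alpha|<R$. So $a_\alpha+h_\alpha$ is within $\tau$ of the corresponding $p^\ell_u$. Let $\bar h$ be the average of these vectors over $\lambda$. Its expected movement is $O(\Lambda n_0\beta W)$.

For $u\in C$, select the $k_{C\ell}$ lowest-numbered tokens of $u$ on each $\ell$, and let $\hat y_t(u)$ be the average of $a_\alpha+\bar h_\alpha$ over the selected tokens. Every node of $C$ gives the same weight to each landmark, so convexity of $\hat K_t$ proves (a). At the times counted in (c), the selection and the offsets are unchanged. By (8), the expected movement at those times is $O(\Lambda\beta W)$. □

## 5. Combining the scales.

Let $K_1,\dots,K_T$ be random requests with bounds $c_t$. Let $q_t\in K_t$ be any process with $q_0=p_0$, and put $M=E\,V(q)$. Let $H\ge1$ bound all the violations $p_0(u)-p_0(v)-c_t(u,v)$. We shall construct an on-line rule with
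$$E\,V(p)\le O(\log^{12}N)\,M+N^{O(1)}H. \tag{9}$$

Put $P=N^4$ and $Q=N^{10}$. The scales are $Q^j$ for $j_0\le j\le j_1$, where $j_1$ is least with $Q^{j_1}\ge H$, and $44NTQ^{j_0}\le1$. Insert a fixed number of unconstrained requests before each request, and interpolate $q$ linearly, so that
$$\|\Delta q_t\|_1\le\delta=Q^{j_0}/10.$$
This adds no information and leaves $M$ unchanged.

### 5.1. Rough estimates.

**PROPOSITION 7.** *There are known vectors $m_t,m'_t\in K_t$, known pseudometrics $D_t$ with $D_0=0$, and events $\mathcal G_t$ with $\Pr_t(\mathcal G_t)\ge1-1/P$, such that:*

(a) *On $\mathcal G_t$, the differences $q_t(u)-q_t(v)$ and $m_t(u)-m_t(v)$ are within $D_t(u,v)$ of each other.*

(b) $m'_t(u)-m'_t(v)\le c_t(u,v)-D_t(u,v)/N$.

(c) *Each coordinate of $m$ has expected variation $O(NM)$. Each coordinate of $m'$ or $D$ has expected variation $O(NPM)$.*

*Proof.* Start with the bounds $U_0(u,v)=p_0(u)-p_0(v)$ for $u\ne v$. Let $e_t\ge0$ be the largest violation of $U_{t-1}$ by $q_t$. Given $P'>1$, let $\kappa_t$ be the least $\kappa\ge0$ with $\Pr_t(e_t>\kappa)\le1/P'$. Put
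$$U_t=\min\{c_t,\ U_{t-1}+\kappa_t+\kappa'_t\},$$
where $\kappa'_t\ge0$ is known. Then $q_t$ satisfies $U_t$ with conditional probability at least $1-1/P'$, so $U_t$ is feasible. Also,
$$e_{t+1}\le(e_t-\kappa_t)^++\|\Delta q_{t+1}\|_1,\qquad \Pr\nolimits_t(e_t\ge\kappa_t)\ge1/P'.$$
Summing gives $E\sum\kappa_t\le P'M$.

Let $\bar U_t$ be the shortest distances for the lengths $U_t$. An entry rises by at most $N(\kappa_t+\kappa'_t)$ at time $t$. The sum $\bar U_t(u,v)+\bar U_t(v,u)$ starts at zero and stays nonnegative. So each entry has variation at most $3N\sum(\kappa_t+\kappa'_t)$.

Run this construction first with $P'=2$ and $\kappa'=0$, and set $m_t(u)=\bar U_t(u,1)$. Run it again with $P'=P$, taking for $\kappa'$ the sequence $\kappa$ of the first run. The new bounds are at least the old ones, so $m_t$ satisfies them. Using the new bounds, let $\mathcal G_t$ be the event that $q_t$ satisfies $U_t$, and set
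$$D_t(u,v)=\bar U_t(u,v)+\bar U_t(v,u),\qquad m'_t(u)=\frac1N\sum_w\bar U_t(u,w).$$
Parts (a) and (c) follow. For (b), every difference $\bar U_t(u,w)-\bar U_t(v,w)$ is at most $\bar U_t(u,v)$, and the one with $w=u$ is smaller by $D_t(u,v)$. □

For each integer $i$, join $u$ and $v$ when $D_t(u,v)\le Q^i$, and keep them joined until $D_t(u,v)>2Q^i$. Let $\mathcal P_i$ be the partition into connected components. Its clusters have diameter at most $2NQ^i$, so $\mathcal P_i$ refines $\mathcal P_{i+1}$. If it changes $n_i$ times, then, since the intervals $[Q^i,2Q^i]$ are disjoint,
$$E\sum_iQ^in_i=O(N^7M). \tag{10}$$

### 5.2. Dividing the off-line movement among the scales.

Applying Proposition 6 to $q$ at every scale would charge its movement arbitrarily many times. We avoid this by measuring each price from a nearby leader and subtracting its expected drift.

**PROPOSITION 8.** *Put $R_j=Q^{j+3}$. For each scale $j$, there are known processes $\gamma^j,z^j$ and a process $\hat q^j$ with the following properties.*

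(a) *On each cluster of $\mathcal P_{j+4}$, the vector $\hat q^j_t+\gamma^j_t+z^j_t$ is within $10Q^j$, in every coordinate, of a member of $K_t$. On $\mathcal G_t$ that member can be taken to be a translate of $q_t$.*

(b) *With $\gamma^j=0$ outside $[j_0,j_1]$,*
$$E\sum_{j=j_0}^{j_1}\big(V_{R_j}(\hat q^j)+V_{R_j}(z^j)\big)+E\sum_jV(\gamma^j-\gamma^{j+1})=O(M\log N).$$

*Proof.* Order the nodes at random, once and independently of everything else, and treat the order as known. At the end we fix an order that does at least as well as the average. The *leader* of $u$ at scale $j$ is the first node $w$ of its cluster in $\mathcal P_{j+4}$.

Fix $j$ and $u$, and drop them from the notation. Put
$$\tau=Q^j,\quad B=Q^{j+5},\quad X=q(u)-q(w),\quad \mu=m(u)-m(w),\quad r=|X_t-\mu_t|.$$
Call $u$ *close* at time $t$ if $D_t(u,w)\le\tau$. In that case the event $A=\{r\le\tau\}$ has conditional probability at least $1-1/P$. Start with $\gamma_0=0$ and set
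$$\Delta\gamma_t=E_t[\Delta q_t(u)-\Delta q_t(w)\mid A]\ \text{ if $u$ is close},\qquad \Delta\gamma_t=0\ \text{ otherwise}.$$

Write $\zeta=\gamma+z$. Initially, and whenever $\mathcal P_{j+4}$ changes, choose $z$ so that $\zeta_t=\mu_t$. Divide every other time step into three parts:

1. Update $\mu$.
2. If $u$ is close and $|\mu-\zeta|>8\tau$, change $z$ to make $\zeta=\mu$.
3. Update $X$ and $\gamma$.

Let $\psi(s)=\operatorname{sign}(s)(|s|-10\tau)^+$, and define
$$\hat\mu=\psi(\mu-\zeta),\qquad \hat q=\operatorname{median}\{\hat\mu-B,\ \psi(X-\zeta),\ \hat\mu+B\}.$$
Then $\hat q+\zeta$ is within $10\tau$ of the median of $\mu-B$, $X$, and $\mu+B$. As $u$ ranges over a cluster, these three are restrictions of members of $K_t$, and so is their median. On $\mathcal G_t$ the median is $X$. This proves (a).

For (b), put $b=\Delta X-\Delta\gamma$, so that $|b|\le2\delta$ and $|b|\le|\Delta X|+2E_t|\Delta X|$. Let $\chi=1$ if $u$ is not close. If $u$ is close, let
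$$\chi=\begin{cases}(r+3\delta)/\tau,& r\le\tau,\\ 1,&\tau<r\le2B,\\ 0,& r>2B.\end{cases}$$
For fixed $u,w,t$, the sum of $\chi$ over the scales at which $w$ leads $u$ is $O(1)$. Indeed, at such a scale a node that is not close has $Q^j<D_t(u,w)\le2NQ^{j+4}$, the first case above sums geometrically, and the second occurs at no more than six scales.

*Movement of $z$.* Let $f$ be even, with $f(0)=0$ and
$$f'(s)=\min\{s/\tau,\ 1,\ (R+\tau-s)^+/\tau\}\quad(s\ge0).$$
Then $\min\{|s|,R\}-\tau/2\le f(s)\le\min\{|s|,R\}$. Consider the potential $f(X-\zeta)$.

Suppose part 2 changes $z$ by an amount of size $a>8\tau$. On $A$ we have $|X_{t-1}-\mu_t|\le2\tau$, so the potential falls by at least $\min\{a,R\}-9\tau/2$. Off $A$ it rises by at most $\min\{a,R\}$. Its conditional expectation thus falls by at least $\min\{a,R\}/3$.

In part 3 its conditional expectation rises by at most $E_t[\chi|b|]$. This is immediate if $u$ is not close. If $u$ is close, write the change as $f'(s)b$ by the mean value theorem. Let $s_0=\mu_t-\zeta$ at the start of this part. This is a known number, with $|s_0|\le8\tau$ and $\big||s-s_0|-r\big|\le3\delta$. By the definition of $\gamma$, we have $E_t[1_Ab]=0$. Hence the expected change is
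$$E_t\big[(f'(s)-f'(s_0)1_A)\,b\big],$$
and the coefficient of $b$ is at most $\chi$ in absolute value.

A change of partition raises the potential by at most $R$. For this coordinate we conclude that
$$E\,V_R(z)\le3E\sum_t\chi|b|+4R\,E\,n_{j+4}. \tag{11}$$

*Movement of $\hat q$.* Part 2 moves $\hat q$ by at most $|\Delta z|$. Part 3 moves it by at most $\chi|b|$. To see this for a close node, note that $\hat\mu=0$ throughout that part, while $\hat q$ stays at $0$ if $r\le\tau$ and at $\pm B$ if $r>2B$.

If $u$ is close at both $t-1$ and $t$, part 1 starts with $\hat\mu=0$ and moves $\hat q$ by at most $|\Delta z|$. Otherwise it moves $\hat q$ by at most $|\Delta\mu|$, and on $\mathcal G_t$ it does not move $\hat q$ unless $|\Delta\mu|>B/2$. The expected movement, truncated at $R$, is then at most
$$(1/P+2R/B)\,|\Delta\mu|\le2|\Delta\mu|/P.$$
This last case occurs at $O(1)$ scales for each $u,w,t$. By Proposition 7(c), its total over all pairs is $O(N^3M/P)=O(M)$. Changes of partition contribute $O(N)\,E\sum_jR_jn_{j+4}=O(M)$, by (10).

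*Differences of the drifts.* Suppose that $u$ has the same leader and is close at two consecutive scales, with events $A\subseteq A'$. The two values of $\Delta\gamma$ differ by at most
$$2E_t\big[(|\Delta X|+2E_t|\Delta X|)\,1_{A'\setminus A}\big].$$
For a fixed leader, the events $A'\setminus A$ are disjoint. The scales at which $u$ is close to that leader form an interval, and at each end $|\Delta\gamma|\le2E_t|\Delta X|$.

*Summation.* Apart from $O(M)$, the left side of (b) is now bounded by a constant times
$$E\sum_t\sum_{u,w}1\{w\text{ leads }u\text{ at some scale at time }t\}\ E_t\big[|\Delta q_t(u)|+|\Delta q_t(w)|\big].$$
The indicator can be one only if $w$ is first in the smallest cluster $C_{uw}$ containing both nodes, among the partitions $\mathcal P_{j+4}$. This has probability $1/|C_{uw}|$. Since the partitions are nested, $\sum_w1/|C_{uw}|\le1+\ln N$ for every $u$, and symmetrically for every $w$. This proves (b). □

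### 5.3. Assembling the prices.

Apply Proposition 6 at scale $j$ with $\tau=Q^j$, the process $\hat q^j$, and the partition $\mathcal P_{j+2}$. Write $\zeta^j=\gamma^j+z^j$. Take for $\hat K_t$ the vectors $p$ such that $p+\zeta^j_t$ violates the bounds $c_t$ within each cluster by at most $20\tau$.

By Proposition 8(a), $\hat q^j_t\in\hat K_t$. By Propositions 7(a) and 8(a), spreads within a cluster are at most $1/P+3N/Q\le1/N$. We obtain a known process $y^j=\zeta^j+\hat y^j$ that violates the bounds within each cluster of $\mathcal P_{j+2}$ by at most $22Q^j$.

Put $x^{j_1+1}=p_0$ at all times. For $j=j_1,\dots,j_0$, define, separately on each cluster of $\mathcal P_{j+2}$,
$$x^j=y^j-\Gamma_{g}(y^j-x^{j+1}),\qquad g=11Q^{j+1}. \tag{12}$$
By Proposition 3(a) and (b), $\|x^j-x^{j+1}\|_\infty\le11NQ^{j+1}$, and for $u,v$ in one cluster,
$$x^j_u-x^j_v\le\max\{y^j_u-y^j_v,\ \ x^{j+1}_u-x^{j+1}_v-22Q^{j+1}\}.$$
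By downward induction, $x^j$ violates the bounds within clusters of $\mathcal P_{j+2}$ by at most $22Q^j$.

*Feasibility.* For a pair $u,v$, let $i$ be the least scale at which they share a cluster of $\mathcal P_{i+2}$, or $j_1+1$ if there is none. If $i=j_0$, the violation by $x^{j_0}$ is at most $22Q^{j_0}$. Otherwise $D_t(u,v)>Q^{i+1}$, and the violation is at most
$$22Q^i+\sum_{j<i}22NQ^{j+1}\le70NQ^i\le70N\,D_t(u,v)/Q.$$
Let $\eta=70N^2/Q$, and translate $m'$ so that $m'_0=p_0$. By Proposition 7(b), the vector $x=(1-\eta)x^{j_0}+\eta m'$ violates every bound by at most $22Q^{j_0}$.

At each of the $T$ original requests, output
$$p_t(u)=\min_v\{x_t(v)+c_t(u,v)\}.$$
This vector belongs to $K_t$ and is within $22Q^{j_0}$ of $x_t$ in every coordinate. By the choice of $j_0$, these corrections cost at most one in total. The term $\eta m'$ costs $O(M)$, and the move from $p_0$ to $x_0$ costs $N^{O(1)}H$.

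*Movement.* If $\mathcal P_{j+2}$ does not change at a given time, (12) and Proposition 3(c) give
$$\|\Delta(x^j-\gamma^j)\|_1\le\|\Delta(x^{j+1}-\gamma^j)\|_1+2\|\Delta(z^j+\hat y^j)\|_1. \tag{13}$$
The first term has coefficient one, so the costs of the scales add. At every time, (13) also holds with its last term replaced by $22N^2Q^{j+1}$, which is at most $R_j/N^2$.

Use this second form at changes of $\mathcal P_{j+2}$, at exceptional times, and whenever a coordinate of $z^j$ jumps by more than $R_j$. Proposition 6 then gives
$$\begin{aligned}E\,V(x^j-\gamma^j)\le{}&E\,V(x^{j+1}-\gamma^{j+1})+E\,V(\gamma^j-\gamma^{j+1})+2E\,V_{R_j}(z^j)\\&+O(\log^{11}N)\big(E\,V_{R_j}(\hat q^j)+NR_j\big)+22N^2Q^{j+1}E\,n_{j+2}.\end{aligned}$$
Sum over $j$ and add $E\,V(\gamma^{j_0})$. The terms involving $n_{j+2}$ total $O(M)$ by (10), and those involving $NR_j$ total $N^{O(1)}H$. By Proposition 8(b), the rest total $O(M\log^{12}N)$. This proves (9).

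### 5.4. Removing the distribution.

*Proof of Proposition 1.* Fix a distribution on finitely many request sequences, padded to a common length with unconstrained requests. Let $v$ be the infimum of the expected cost of an on-line rule.

Concatenate $k$ independent copies, following each by the request that consists of all translates of $p_0$. Every copy starts from such a translate, so every rule has expected cost at least $kv$. The off-line solution can return to $p_0$ after each copy, at a total expected cost of at most $2k\,E\,\mathrm{OPT}$. The number $H$ does not depend on $k$. Dividing (9) by $k$ and letting $k\to\infty$ gives
$$v\le\Lambda^*E\,\mathrm{OPT},\qquad \Lambda^*=O(\log^{12}N). \tag{14}$$

Now fix $\epsilon\in(0,1]$ and a finite set of sequences closed under taking prefixes. The on-line rules for this set form a convex set, and the excess $V(p)-\Lambda^*\mathrm{OPT}$ on each sequence is a convex function of the rule. Suppose that no rule has all excesses below $\epsilon$. The separating hyperplane theorem then gives a distribution under which every rule has expected excess at least $\epsilon$, contradicting (14).

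Finally, for each finite sequence $\sigma$, consider the members of its last request within $\ell_1$ distance $\Lambda^*\mathrm{OPT}(\sigma)+1$ of $p_0$. They form a nonempty compact set, and a point of the product of these sets is an on-line rule. The conditions "the excess on $\sigma$ is at most $\epsilon$" are closed, and we have shown that any finitely many of them can be met together. By Tychonoff's theorem, one rule meets them all. □

## 6. Lower bounds and concluding remarks.

Randomization is necessary in the integer part of Proposition 1, and the ratio cannot be made constant.

**PROPOSITION 9.** (a) *On an undirected cycle with an odd number $N$ of nodes and unit lengths, every deterministic on-line rule with integer prices has ratio at least $N/8$. Only the origin and the destination need to vary.*

(b) *For difference sets, every on-line rule, deterministic or randomized, has ratio $\Omega(\log N)$.*

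*Both statements hold even if an additive constant is allowed.*

*Proof.* (a) Write $N=2k+1$. Orient the edges alternately, with $k+1$ clockwise and $k$ counterclockwise. The price cannot drop by one along every oriented edge, since the signed drops around the cycle sum to zero. At each time, choose an oriented edge whose drop is not one, and ask for a shortest path from its tail to its head. The rule pays at least $T$ for $T$ requests.

For each clockwise edge there is a price vector with drop zero on that edge and drop one on all the others. The zero can be moved to the next clockwise edge by changing at most two prices by one. Some clockwise edge is requested at most $T/(k+1)$ times. Keep the zero there, moving it away and back when necessary. This costs at most $4T/(k+1)$ plus a constant independent of $T$.

(b) Request $i$, for $1\le i<N$, consists of the constraints
$$p_1\ge p_2\ge\dots\ge p_N,\qquad p_1-p_N=1,\qquad p_i=p_{i+1}.$$
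By the rounding in §2, we may assume integer prices. A feasible vector then has a single unit drop, at a position other than $i$. Up to translation, moving the drop from $j$ to $j'$ costs $\min\{|j-j'|,\,N-|j-j'|\}$. Regard the drop as the one uncovered point in the $k$-server problem with $k=N-2$ on this metric. On every metric with more than $k$ points, the randomized $k$-server ratio is $\Omega(\log k)$ [BCR23]. □

Part (a) applies to the forward, reverse, and combined algorithms of [Ber91], started from zero prices, under every deterministic on-line schedule.

Proposition 1 bounds the total size of the price changes. It does not bound their number for general real data, nor the work of choosing the targets. Indeed, the compactness argument of §5.4 supplies no procedure for computing the rule. We do not know whether an efficient rule attains a polylogarithmic ratio for real data, or what the correct exponent between $1$ and $12$ is.
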